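# The limits of pooling in multicenter trials

Claude

*Autonomous unpublished manuscript*

## A critical number of target centers under Hölder smoothness

**Abstract.** When center membership is unrelated to the outcome given covariates and treatment, the efficiency bound for a center-specific treatment effect falls from a within-center value to a smaller pooled value. Here, we determine when this gain can be realized. We consider a marginally randomized trial of $n$ individuals with a bounded outcome, $d$ continuous covariates, centers of equal expected size $n^{\nu}$, and a prespecified group of $n^{\kappa}$ target centers. The outcome regressions have Hölder smoothness $\alpha$. The center-specific covariate densities have smoothness $\beta$ and are bounded away from zero. Let $\nu_*=2(\alpha+\beta)/d$ and $\kappa_*=\max\{\nu-\nu_*,\,(1-4\alpha/d)\nu/\nu_*\}$. If $\nu>\nu_*$ and $\kappa<\kappa_*$, the local minimax mean squared error, averaged over the group, equals the within-center bound to first order, so pooling gains nothing. If $\nu<\nu_*$ or $\kappa>\kappa_*$, it equals the pooled bound. Thus, when $\alpha>\beta$ and $\alpha+\beta<d/2$, there are trials in which no gain can be guaranteed for any one center, yet the entire gain can be guaranteed on average over centers. The estimator that achieves this uses the covariates to learn a few directions in which pooling may be biased, and pools in all other directions. It does not require knowledge of $\alpha$ or $\beta$.

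## 1 Background

A multicenter trial can be used to estimate a separate average treatment effect for the population served by each center. Robertson, Steingrimsson, Joyce, Stuart, and Dahabreh [1] gave two analyses for this purpose. The first relies on randomization within the center. The second assumes that there are no center-outcome associations given covariates and treatment, and pools outcomes across centers. The second analysis has a smaller variance bound, but it is exposed to bias from the outcome and center membership models. Two features set this problem apart from most problems of combining data: the sources are themselves the targets, and there can be hundreds of them [2].

Much is known about a single target. For means with outcomes missing at random, root-$n$ estimation requires the smoothness indices of the two nuisance functions to satisfy $\alpha+\beta\ge d/2$ [3], and efficient estimation is possible when the inequality is strict [4]. Zeng et al. [5] developed the corresponding minimax theory for transporting effects to one population. Efficiency bounds are available for general data fusion [6] and for subgroup effects with multiple sources [7]. Recent minimax work treats borrowing when the sources may disagree [8]. In another direction, many means can be estimated better jointly than separately when they are close to each other [9, 10]. None of these results says whether the smoothness needed for efficiency depends on how many effects are being estimated.

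Here, we show that it does, and we find the dependence. Apart from boundary cases, the local minimax risk for a group of centers equals one of the two bounds in [1]. For a single center, the dividing line is the analog of the classical condition on $\alpha+\beta$. Our contribution concerns what happens beyond that line. There, pooling is useless until the group reaches a critical size and fully efficient afterwards, even though the center-specific effects need not be close. The critical size depends on $\alpha$ and $\beta$ separately. To our knowledge, neither the lower nor the upper bound for growing groups was previously known.

## 2 Study design and causal quantities of interest

We observe $n$ independent copies of $(X,C,A,Y)$, with covariates $X\in[0,1]^d$, center $C\in\mathcal C=\{1,\ldots,m\}$, treatment $A\in\{0,1\}$, and outcome $Y\in[0,1]$. We assume that $\Pr[C=c]=1/m$, so each center has expected size $N=n/m$. Treatment is assigned independently of covariates, center, and the potential outcomes $Y^a$, with known fixed probabilities $e_a\in(0,1)$.

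The investigators prespecify a group $\mathcal S\subseteq\mathcal C$ of $k$ target centers. They may use data from all $m$ centers to estimate
$$\delta=(\delta_c)_{c\in\mathcal S},\qquad \delta_c=\mathrm E[Y^1-Y^0\mid C=c].$$
As $n\to\infty$, we suppose that
$$N=n^{\nu+o(1)},\qquad k=n^{\kappa+o(1)},\qquad 0<\nu\le1,\quad 0\le\kappa\le1-\nu .$$
A fixed number of centers, as in [1], has $\nu=1$ and $\kappa=0$.

We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^{\mathcal S}$ we use the scaled inner product $\langle x,y\rangle_*=(N/k)x^\top y$ and its norm $\|\cdot\|_*$. The risk of an estimator under the law $P$ is
$$R(\widehat\delta,P)=\mathrm E_P\|\widehat\delta-\delta\|_*^2=\frac Nk\sum_{c\in\mathcal S}\mathrm E_P(\widehat\delta_c-\delta_c)^2 .$$

## 3 Identification and variance bounds

**Identifiability conditions:** We assume consistency of potential outcomes, which is condition A1 of [1]. Conditions A2 and A3 of that paper, exchangeability and positivity, hold by design. We also assume its fourth condition.

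*A4 – No center-outcome associations:* $Y$ is independent of $C$ given $(X,A)$.

Let $f_c$ be the density of $X$ in center $c$, let $q=m^{-1}\sum_cf_c$, and let $p_c=f_c/(mq)$ be the conditional probability of membership in center $c$. Let $g_a(x)$ and $v_a(x)$ be the mean and variance of $Y$ given $X=x$ and $A=a$. Put
$$\lambda=g_1-g_0,\qquad \sigma^2=v_1/e_1+v_0/e_0 .$$
Then $\delta_c=\int\lambda f_c$.

**Variance bounds:** The influence functions in [1] give the bounds $V_\phi(c)/N$ without A4 and $V_\psi(c)/N$ with it, where
$$V_\phi(c)=\mathrm{Var}[\lambda(X)\mid C=c]+\int\sigma^2f_c,\qquad V_\psi(c)=\mathrm{Var}[\lambda(X)\mid C=c]+\int p_c\,\sigma^2f_c .$$
We write $V_\phi(P)$ and $V_\psi(P)$ for their averages over $\mathcal S$.

**Smoothness conditions:** Let $\|\cdot\|_{(\gamma)}$ be the Hölder norm of order $\gamma$. It controls the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constant of the highest ones, with exponent $\gamma+1-\lceil\gamma\rceil$. Fix $\alpha,\beta>0$ and $B>1$.

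*S1 – Smooth outcome regressions:* $\|g_a\|_{(\alpha)}\le B$ for $a=0,1$.

*S2 – Smooth and overlapping covariate distributions:* $\|f_c\|_{(\beta)}\le B$ and $f_c\ge1/B$ for every $c$.

Let $\mathcal M(B)$ be the set of laws that follow the design and satisfy A4, S1, and S2. Under S2, $p_c$ is of order $1/m$. With many centers, the pooled bound therefore promises to remove nearly all of the outcome noise.

## 4 Estimation

We set aside two pilot samples, each of size $n_0=\lfloor n/\log n\rfloor$, and call the remaining $n_1$ observations the main sample. Averages over empty sets are zero. At level $\ell\ge0$, we divide $[0,1]^d$ into $K_\ell=2^{\ell d}$ dyadic cubes. Let $\mathcal V_\ell$ be the space of functions that are polynomials of degree at most $d$ on each of these cubes.

### 4.1 Analysis within centers

At the last level with $K_\ell\le\sqrt n$, let $\widehat g_a(x)$ be the average outcome of the individuals in the first pilot sample who have $A=a$ and lie in the same cube as $x$. For individuals in the main sample, define
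$$Z_i=\widehat g_1(X_i)-\widehat g_0(X_i)+\frac{2A_i-1}{e_{A_i}}\{Y_i-\widehat g_{A_i}(X_i)\}.$$
Let $\widehat\delta_\phi$ be the vector of averages of $Z_i$ within the target centers. This is a version of the first estimator in [1].

### 4.2 Analysis with complete pooling

Let $\ell_0$ be the last level with $K_\ell\le n/\log^2n$, and write $K=K_{\ell_0}$. Regress $Z$ on $\mathcal V_{\ell_0}$ by least squares in the whole main sample. Let $\widehat\delta_\psi$ be the vector of averages of the fitted values within the target centers. As with other undersmoothed series estimators [11], its bias is a product of two approximation errors.

### 4.3 Analysis with pooling in all but a few directions

Let $\Phi_\ell(x)$ be a vector of functions forming an orthonormal basis of $\mathcal V_\ell\ominus\mathcal V_{\ell-1}$ under Lebesgue measure, with $\mathcal V_{-1}=\{0\}$. For $\ell\ge1$, we obtain it by rescaling one fixed basis to each cube of level $\ell-1$ [12].

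Let $F_\ell$ be the matrix with rows $\int f_c\Phi_\ell^\top$, for $c\in\mathcal S$. The $k\times k$ matrix $G_\ell=F_\ell F_\ell^\top$ records which centers have similar covariate distributions at level $\ell$. For $j=1,2$, let $\widehat F^{(j)}_\ell$ have rows
$$\frac m{n_0}\sum_{i\in\text{pilot }j}I(C_i=c)\,\Phi_\ell(X_i)^\top,$$
and put $\widehat G_\ell=\widehat F^{(1)}_\ell\widehat F^{(2)\top}_\ell$. The matrix $G_\ell$ can be estimable at scales where no individual density is. The same principle underlies subspace estimation from sparsely observed wide matrices [13, 14].

For each level with $K_\ell\le n^2$, take the leading $r=\lfloor k/\log^2n\rfloor$ left singular vectors of $\widehat G_\ell$. Let $\widehat\Pi$ be the orthogonal projection onto the span of all these vectors. Its rank is $o(k)$. We propose the estimator
$$\widetilde\delta=\widehat\Pi\,\widehat\delta_\phi+(\mathbf I-\widehat\Pi)\,\widehat\delta_\psi .$$

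### 4.4 Choosing between analyses

For large groups, the data can choose between $\widehat\delta_\phi$ and $\widetilde\delta$ through a James–Stein combination of the kind studied in [15]. Let $\widehat\sigma^2$ be the average of $\{Z_i-\widehat g_1(X_i)+\widehat g_0(X_i)\}^2$ over the main-sample individuals in the target centers. Define
$$\Delta=\widehat\delta_\phi-\widetilde\delta,\qquad \widehat w=\min\{1,\widehat\sigma^2/\|\Delta\|_*^2\},\qquad \check\delta=\widehat\delta_\phi-\widehat w\,\Delta ,$$
with $\widehat w=1$ if $\Delta=0$. None of our estimators uses $\alpha$, $\beta$, or $B$.

## 5 Efficiency considerations

### 5.1 The critical number of target centers

Fix $B_0<B$. For each $n$, take any reference law $P_0\in\mathcal M(B_0)$, such that $\|v_a\|_{(\alpha)}$ is bounded in $n$. This last requirement is automatic for binary outcomes. Define the local minimax risk
$$R_n=\inf_{\widehat\delta}\sup_{P\in\mathcal N}R(\widehat\delta,P),\qquad \mathcal N=\Big\{P\in\mathcal M(B):\Big|\frac{dP}{dP_0}-1\Big|\le\frac1{\log n}\Big\},$$
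where the infimum is over all estimators. Let
$$\nu_*=\frac{2(\alpha+\beta)}d,\qquad \kappa_*=\max\Big\{\nu-\nu_*,\ \Big(1-\frac{4\alpha}d\Big)\frac{\nu}{\nu_*}\Big\}.$$

**Theorem 1.** *Under the design of Section 2, for every such sequence of reference laws:*

*(i) If $\nu>\nu_*$ and $\kappa<\kappa_*$, then $R_n=V_\phi(P_0)+o(1)$.*

*(ii) If $\nu<\nu_*$ or $\kappa>\kappa_*$, then $R_n=V_\psi(P_0)+o(1)$.*

In case (i), condition A4 is true and known to be true, yet no estimator improves to first order on the worst-case risk of the within-center analysis. We prove both lower bounds in Appendix 1. Because $V_\phi$ and $V_\psi$ vary by $o(1)$ over $\mathcal N$, the upper bounds follow from the next result, which we prove in Appendices 2 and 3.

**Theorem 2.** *Under the design of Section 2, uniformly over $P\in\mathcal M(B)$:*

*(a) $R(\widehat\delta_\phi,P)\le V_\phi(P)+o(1)$.*

*(b) If $\nu<\nu_*$ or $\kappa>\kappa_*$, then $R(\widetilde\delta,P)\le V_\psi(P)+o(1)$.*

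*(c) If $k\to\infty$, then $\check\delta$ satisfies the bound in (a), and it satisfies the bound in (b) under the condition stated there.*

The two terms in $\kappa_*$ have an informal explanation. Pooling is biased for center $c$ when fine features of $f_c$ line up with fine features of $\lambda$. The squared bias can be about $n^{-\nu_*}$, which exceeds the variance $1/N$ when $\nu>\nu_*$. But the function $\lambda$ is shared by all centers.

If the fine features of different centers are orthogonal, Bessel's inequality bounds the *sum* of the squared biases by about $n^{-\nu_*}$. Comparison with the total variance $k/N$ gives the first term.

If many centers share a feature, they can all be biased. The bias vector then lies along a leading eigenvector of some $G_\ell$, and declining to pool in that direction costs little. The second term is the group size needed to learn that direction from pairs of individuals with nearly equal covariates.

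### 5.2 All centers are targets

**Corollary.** *In the setting of Theorem 1, let $\mathcal S=\mathcal C$ and $\alpha+\beta<d/2$. Put*
$$\nu_{\rm all}=\min\Big\{\frac12+\frac{\alpha+\beta}d,\ \frac{2(\alpha+\beta)}{d-2\max(\alpha-\beta,0)}\Big\}.$$
*Then $R_n=V_\psi(P_0)+o(1)$ if $\nu<\nu_{\rm all}$, and $R_n=V_\phi(P_0)+o(1)$ if $\nu>\nu_{\rm all}$.*

*Proof.* Here $\kappa=1-\nu$. The inequality $1-\nu>\kappa_*$ is equivalent to $\nu<(1+\nu_*)/2$ together with $\nu\{1-2(\alpha-\beta)/d\}<\nu_*$. Strictly reversing either of these gives $1-\nu<\kappa_*$. Apply Theorem 1. ∎

For a single target center the threshold is $\nu_*$, and $\nu_{\rm all}>\nu_*$ exactly when $\alpha>\beta$. Between the two thresholds, each center can be denied the entire gain by some law in $\mathcal N$. Nevertheless, $\widetilde\delta$ obtains the entire gain on average under every law in $\mathcal M(B)$.

## 6 An illustration

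The table gives the exponents for $d=10$ covariates.

| $\alpha$ | $\beta$ | One center, $\nu_*$ | All centers, $\nu_{\rm all}$ | $\kappa_*$ for $\nu_*<\nu<\nu_{\rm all}$ |
|---|---|---|---|---|
| 1 | 2 | 0.60 | 0.60 | range is empty |
| 2 | 1 | 0.60 | 0.75 | $\nu/3$ |
| 3 | 1 | 0.80 | 0.90 | $\nu-0.8$ |

The first two rows have the same $\alpha+\beta$, so the threshold for one center does not distinguish them. Consider a trial with $n^{1/3}$ centers of size $n^{2/3}$. In the first row, no group can be guaranteed any gain. In the second row, groups with $\kappa<2/9$ can be guaranteed none, and groups with $\kappa>2/9$ can be guaranteed all of it.

## 7 Discussion

Under our conditions, both variance bounds of [1] are exact local minimax risks in the model where A4 holds. Which one applies depends on the size of the centers and on the number of effects to be reported. The gain for large groups is not ordinary shrinkage toward a common effect. Part (i) of Theorem 1 includes polynomially large groups, for which shrinkage is available and gives no first-order improvement in worst-case risk.

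When $\nu>\nu_*$, the guarantee concerns average error over a prespecified group. It does not justify attaching the pooled standard error to any particular center.

Our results are asymptotic, and we have not studied finite-sample performance. The logarithmic tuning choices were made to simplify the proofs. We have assumed equal expected center sizes and a common randomization probability. Theorem 1 leaves open two boundary cases: $\nu=\nu_*$ with $\kappa\le\kappa_*$, and $\nu>\nu_*$ with $\kappa=\kappa_*$.

## Appendix 1: Lower bounds

In this appendix, $f_c$, $p_c$, $g_a$, $v_a$, $\lambda$, $\sigma^2$, and the variance bounds refer to $P_0$. We may restrict attention to estimators with values in $[-1,1]^k$.

### 1.1 Perturbations of the reference law

Let $W=(2A-1)\{Y-g_A(X)\}/e_A$. Under $P_0$, it has mean zero given $(X,C,A)$ and variance $\sigma^2(X)$ given $(X,C)$. For uniformly small functions $u_c$ and $w$ with $\int u_cf_c=0$, define $P$ by
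$$\frac{dP}{dP_0}=\{1+u_C(X)\}\{1+w(X)W\}. \tag{1}$$
This law follows the design and satisfies A4. Its covariate densities are $f_c(1+u_c)$, and its outcome regressions are $g_a+(2a-1)wv_a/e_a$. Hence
$$\delta_c(P)=\int f_c(1+u_c)(\lambda+w\sigma^2). \tag{2}$$
In every family below, $\|u_cf_c\|_{(\beta)}$ and $\|w\|_{(\alpha)}$ are uniformly $o(1)$, and the supremum norms of $u_c$ and $w$ are bounded by a negative power of $n$. Thus $P\in\mathcal N$ for large $n$.

Fix $\epsilon\in(0,1)$. By the Arzelà–Ascoli and Weierstrass theorems, a finite set of polynomials, independent of $n$, approximates every possible $\lambda$ and $mp_c$ uniformly within $\epsilon$. Call the approximants $\lambda^\circ$ and $mp_c^\circ$, and set $T_c=\lambda^\circ-\int\lambda^\circ f_c$. Constants in $O(\epsilon)$ do not depend on $\epsilon$. Other constants may.

We use the van Trees inequality [16] in the following form. Suppose a likelihood is positive and continuously differentiable in a scalar $z$, with mean-zero score and Fisher information $\mathcal I(z)$. Suppose the prior density is continuously differentiable on a compact interval, vanishes at its endpoints, and has finite Fisher information $\mathcal I_0$. Then, for a continuously differentiable target $\bar\delta$,
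$$\mathrm E\{\widehat\delta-\bar\delta(z)\}^2\ge\frac{\{\mathrm E\,\bar\delta'(z)\}^2}{\mathrm E\,\mathcal I(z)+\mathcal I_0}.$$

Our families are indexed by $z=(z_c)_{c\in\mathcal S}$, with $z_c=0$ for $c\notin\mathcal S$. We give the coordinates independent priors, obtained by rescaling one such density to $[-\zeta,\zeta]$ with $\zeta=N^{-1/2}\log n$. Then $\mathcal I_0=o(N)$.

Write $\partial_c=\partial/\partial z_c$, and let $\mathcal I_c$ be the information for $z_c$. Suppose that, uniformly in $c$ and $z$,
$$\partial_c\bar\delta_c=V(c)+O(\epsilon)+o(1),\qquad \mathcal I_c\le N\{V(c)+O(\epsilon)+o(1)\}. \tag{3}$$
Apply the inequality conditionally on the other coordinates, and use $x^2/y\ge2x-y$ for $y>0$. This gives
$$N\,\mathrm E(\widehat\delta_c-\bar\delta_c)^2\ge V(c)-O(\epsilon)-o(1). \tag{4}$$
Each lower bound will follow by averaging (4) over $c$, bounding the Bayes risk by the maximum risk, and letting $n\to\infty$ and then $\epsilon\to0$.

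### 1.2 The pooled bound

**Proposition 1.** *$R_n\ge V_\psi(P_0)-o(1)$.*

*Proof.* This is the usual parametric argument. Take $u_c=z_cT_c$, $w=\sum_{c\in\mathcal S}z_cp_c^\circ$, and $\bar\delta_c=\delta_c(P)$. The score of one observation for $z_c$ is
$$\frac{I(C=c)T_c}{1+z_cT_c}+\frac{p_c^\circ W}{1+wW}.$$
Its two terms are orthogonal, so
$$\mathcal I_c=\{1+o(1)\}\Big\{N\int T_c^2f_c+n\int(p_c^\circ)^2\sigma^2q\Big\}.$$
By (2), $\partial_c\bar\delta_c=\int T_c\lambda f_c+\int p_c^\circ\sigma^2f_c+o(1)$. Because $mp_cq=f_c$, both parts of (3) hold with $V=V_\psi$. ∎

### 1.3 The within-center bound

**Proposition 2.** *If $\nu>\nu_*$ and $\kappa<\kappa_*$, then $R_n\ge V_\phi(P_0)-o(1)$.*

As in [3], we mix over signed bumps on small cubes. Every law in the mixture satisfies A4. We arrange that a single observation from the mixture has the law it would have if each target center had its own freely varying outcome regression. We then show that cubes with several observations add negligible information.

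*Proof.* **Step 1: the perturbations.** Divide $[0,1]^d$ into $J$ congruent cubes, with $J$ chosen in Step 2. Take a smooth function $\omega$, compactly supported in $(0,1)^d$, with $|\omega|\le1$, $\int\omega=0$, and $\int\omega^2\ge1-\epsilon$. Let $\omega_j$ be its copy on cube $j$, rescaled in $x$ only.

Let $\bar f_{cj}$ be the average of $f_c$ on cube $j$, and set $\omega_{cj}=\omega_j\bar f_{cj}/f_c$. Then $\int\omega_{cj}f_c=0$, and $\omega_{cj}=\{1+o(1)\}\omega_j$ uniformly. Put
$$h_f=\frac{J^{-\beta/d}}{\log n},\qquad h_g=\frac{J^{-\alpha/d}}{\log n},\qquad t_c=\frac{z_c}{h_fh_g}.$$
In (1), use
$$u_c=z_cT_c+h_f\sum_j\mu_{cj}\omega_{cj},\qquad w=h_g\sum_j\xi_j\omega_j ,$$
with $\mu_{cj}=0$ for $c\notin\mathcal S$. Given $z$, the latent vectors $(\xi_j,(\mu_{cj})_{c\in\mathcal S})$ are independent copies of a vector $(\xi,\mu)$ with entries in $[-1,1]$ and
$$\mathrm E\,\xi=\mathrm E\,\mu_c=0,\qquad \mathrm E[\xi\mu_c]=t_c. \tag{5}$$
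The bumps contribute $O(1/\log n)$ to $\|u_cf_c\|_{(\beta)}$ and to $\|w\|_{(\alpha)}$, as required.

**Step 2: two latent distributions.** Since $\kappa<\kappa_*$, at least one of the following cases applies. In each, $\vartheta>0$ is a sufficiently small constant.

*Case I: $\kappa<\nu-\nu_*$.* Take $J\asymp n^{1+\vartheta}$. Then
$$\sum_ct_c^2\le n^{\kappa-\nu+(1+\vartheta)\nu_*+o(1)}\to0.$$
On $\{-1,1\}^{k+1}$, give $(\xi,\mu)$ the mass function
$$2^{-k-1}\Big\{1+\frac\xi2\,\mathrm{Im}\prod_{c\in\mathcal S}(1+2\mathrm i\,t_c\mu_c)\Big\}. \tag{6}$$
This uses the complex Riesz product of [17]. The product has modulus at most $\exp(2\sum t_c^2)\le2$, so (6) is nonnegative. It sums to one, and expanding the product gives (5).

*Case II: $\kappa<(1-4\alpha/d)\nu/\nu_*$.* Take $J\asymp n^{\nu/\nu_*-\vartheta}$. Then $J/n\to\infty$, because $\nu>\nu_*$, and $t_c^2\le n^{-\vartheta\nu_*+o(1)}\to0$. Let $\xi$ be a fair sign, and set $\mu_c=t_c\xi$. Again (5) holds. Moreover,
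$$\Big(\frac{h_f}{h_g}\Big)^2\frac{kN}J=k\cdot NJ^{-\nu_*}\cdot J^{4\alpha/d-1}=n^{\kappa-(1-4\alpha/d)\nu/\nu_*+O(\vartheta)+o(1)}\to0. \tag{7}$$

In both cases $J/n\to\infty$, and the joint law of $\xi$ and $(\mu_{c'})_{c'\ne c}$ does not depend on $z_c$.

**Step 3: the target.** Let $\bar\delta_c(z)$ be the mean of $\delta_c(P)$ over the latent vectors. By (2) and (5),
$$\bar\delta_c(z)=\delta_c(P_0)+z_c\Big\{\int T_c\lambda f_c+\sum_j\bar f_{cj}\int\omega_j^2\sigma^2\Big\}.$$
The slope is $V_\phi(c)+O(\epsilon)+o(1)$.

Given $z$, the integral (2) is a sum of $J$ independent terms, each of size $O(1/J)$. Its variance is $O(1/J)=o(1/N)$. By Minkowski's inequality, (4) for $\bar\delta_c$ implies (4) for $\delta_c(P)$.

**Step 4: the information.** Replace $n$ by a Poisson sample size with mean $n'=n+n^{2/3}$. An estimator can use the first $n$ observations and return zero if there are too few. This adds $o(1)$ to its risk, so it suffices to prove the bound in the Poisson experiment.

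Given $z$, the data in different cubes are independent. The counts by center and cube are independent Poisson variables with means $O(N/J)$. The likelihood ratio against $P_0$ is $\prod_jL_j$, where
$$L_j=\mathrm E_{\xi,\mu}\prod_{i\in\text{cube }j}\{1+z_{C_i}T_{C_i}(X_i)+h_f\mu_{C_i}\omega_{C_ij}(X_i)\}\{1+h_g\xi\omega_j(X_i)W_i\}.$$
Every factor lies in $[1/2,2]$ for large $n$. For fixed $n$, the derivatives grow at most exponentially in the number of observations, so we may differentiate under the expectation. The score has mean zero, and independence gives
$$\mathcal I_c=\sum_j\mathrm{Var}(\partial_c\log L_j)\le\sum_j\mathrm E(\partial_c\log L_j)^2 .$$
If cube $j$ has no observation from center $c$, then $\partial_cL_j=0$, by the last sentence of Step 2.

*Cubes whose only observation is from center $c$.* By (5), $L_j=1+z_cD_c$, where $D_c=T_c+\sum_j\omega_j\omega_{cj}W$. The mean measure of the observations from center $c$ is $n'(1+z_cD_c)\,dP_0$ on $\{C=c\}$. These cubes therefore contribute at most
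$$\frac{n'}m\,\mathrm E_{P_0}\Big[\frac{D_c^2}{1+z_cD_c}\,\Big|\,C=c\Big]\le N\{V_\phi(c)+O(\epsilon)+o(1)\}.$$

*Cubes with $n_j\ge2$ observations, including one from center $c$.* We have $L_j\ge4^{-n_j}$. Differentiating the terms $z_cT_c$ contributes at most $e^{O(n_j)}$ to $|\partial_cL_j|$. The rest of the derivative is $(h_fh_g)^{-1}\partial L_j/\partial t_c$.

In Case I, the derivative of (6) in $t_c$ is
$$2^{-k-1}\,\xi\mu_c\,\mathrm{Re}\prod_{c'\ne c}(1+2\mathrm i\,t_{c'}\mu_{c'}).$$
The sums over $\xi$, over $\mu_c$, and over the remaining signs factorize. After normalization, they are bounded by $h_ge^{O(n_j)}$, $h_fe^{O(n_j)}$, and $e^{O(n_j)}$, respectively. Thus $|\partial_c\log L_j|\le e^{O(n_j)}$.

In Case II, let $\chi_j$ indicate that the cube has at least two observations from target centers. The derivative $\partial L_j/\partial t_c$ is a sum over the observations $i$ from center $c$. Each term is $h_f\omega_{cj}(X_i)$ times the mean of $\xi$ multiplied by the other $2n_j-1$ factors. Reversing $\xi$ changes the product of those factors by at most $(h_g+h_f\chi_j)e^{O(n_j)}$. Thus
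$$|\partial_c\log L_j|\le\{1+(h_f/h_g)\chi_j\}e^{O(n_j)}.$$

Let $n_{cj}$ and $n_{\mathcal Sj}$ count the observations in cube $j$ from center $c$ and from $\mathcal S$. Since $n/J\to0$, Poisson factorial moments give
$$\mathrm E[e^{O(n_j)}n_{cj}(n_j-1)]=O\Big(\frac NJ\frac nJ\Big),\qquad \mathrm E[e^{O(n_j)}n_{cj}(n_{\mathcal Sj}-1)]=O\Big(\frac NJ\frac{kN}J\Big).$$
Summing over $j$, these cubes contribute $O(Nn/J)=o(N)$. In Case II there is a further term $O\{N(h_f/h_g)^2kN/J\}$, which is $o(N)$ by (7).

We have verified (3) with $V=V_\phi$, which completes the proof. ∎

## Appendix 2: Variance and bias under complete pooling

All bounds from here on are uniform over $\mathcal M(B)$ and over centers. We may assume $\alpha,\beta\le d$. Indeed, lowering an index that exceeds $d$ to $d$ enlarges the model, after adjusting $B$, and leaves $\nu_*>1$.

An event is *negligible* if its probability is smaller than every power of $1/n$. All our estimators and error terms are bounded by a power of $n$, so negligible events do not affect the limits. We write $x\approx y$ if $\mathrm E\|x-y\|_*^2\to0$.

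Let $\pi_\ell$ be the Lebesgue orthogonal projection onto $\mathcal V_\ell$. Suppose that a function $u$ on a cube of level $\ell$, rescaled to the unit cube, has Hölder norm at most $M$ of order $\gamma\le d$. Taylor's theorem gives, on that cube,
$$|u-\pi_{\ell'}u|\lesssim M(K_\ell/K_{\ell'})^{\gamma/d}\qquad(\ell'\ge\ell). \tag{8}$$
In particular, each row of $F_\ell$ has norm $O(K_\ell^{-\beta/d})$.

We identify functions with their vectors of values in the main sample. Let $H$ be the least squares projection matrix of Section 4.2. It is block diagonal over the cubes of level $\ell_0$ and has rank $O(K)$. Since $\|mp_c\|_{(\beta)}\lesssim1$, (8) shows that on a cube $Q$ containing $n_Q$ observations,
$$|\{(\mathbf I-H)\lambda\}_Q|\lesssim\sqrt{n_Q}\,K^{-\alpha/d},\qquad |\{(\mathbf I-H)p_c\}_Q|\lesssim\sqrt{n_Q}\,K^{-\beta/d}/m. \tag{9}$$

Let $\varepsilon_i=Z_i-\lambda(X_i)$. By randomization and A4, given the pilot samples and $(X_i,C_i)$, it has mean zero and a bounded variance $\widetilde\sigma^2(X_i)$. The histogram estimators satisfy $\mathrm E\int(\widehat g_a-g_a)^2\to0$. Because $|\widetilde\sigma^2-\sigma^2|\lesssim\sum_a|\widehat g_a-g_a|$, we have $\mathrm E\int|\widetilde\sigma^2-\sigma^2|\to0$.

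Let $\iota_c$ be the indicator vector of center $c$, and let $N_1=n_1/m$. Define
$$s_c=\frac{\iota_c^\top(\lambda-\delta_c)}{N_1},\quad \eta_c=\frac{\iota_c^\top\varepsilon}{N_1},\quad \eta'_c=\frac{\iota_c^\top H\varepsilon}{N_1},\quad b_c=-\frac{\mathrm E[p_c^\top(\mathbf I-H)\lambda]}{N_1}.$$
Given the pilot samples, $s$ and $\eta$ are centered and have diagonal covariance matrices with entries $O(1/N)$.

### 2.1 Variance

**Proposition 3.** *We have $|b_c|\lesssim K^{-\nu_*/2}$ and*
$$\widehat\delta_\phi-\delta\approx s+\eta,\qquad \widehat\delta_\psi-\delta\approx s+\eta'+b .$$
*Moreover, $\mathrm E\|s+\eta\|_*^2=V_\phi(P)+o(1)$ and $\mathrm E\|s+\eta'\|_*^2=V_\psi(P)+o(1)$. If $m\to\infty$, then $\eta'\approx0$.*

*Proof.* The bound on $b_c$ follows from (9), because $\mathbf I-H$ is an orthogonal projection. The term $s_c$ is uncorrelated with $\eta_c$ and $\eta_c'$, and
$$N_1\mathrm Es_c^2=\mathrm{Var}[\lambda(X)\mid C=c],\qquad N_1\mathrm E\eta_c^2=\int\sigma^2f_c+o(1).$$

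Let $\Sigma=\mathrm{diag}\{\widetilde\sigma^2(X_i)\}$. Given the covariates, the entries of $\iota_c$ are independent, with mean vector $p_c$ and variances $O(1/m)$. Therefore
$$\mathrm E(\iota_c^\top H\varepsilon)^2=\mathrm E[p_c^\top H\Sigma Hp_c]+O(K/m)=\mathrm E[p_c^\top\Sigma p_c]+o(N)=N\int p_c\sigma^2f_c+o(N),$$
where the second step uses (9). This proves the statements about second moments.

Next we show that $\iota_c^\top(\mathbf I-H)\lambda$ has variance $o(N)$. Its variance given the covariates is $O(NK^{-2\alpha/d})$, by (9). Its conditional mean, $p_c^\top(\mathbf I-H)\lambda$, is a sum over cubes of terms of size $O(n_QK^{-\nu_*/2}/m)$. Replacing one observation changes at most two terms. By the Efron–Stein inequality, the conditional mean has variance
$$O\{n(n/K)^2K^{-\nu_*}/m^2\}=o(N).$$

Thus $U_c=N_1^{-1}\iota_c^\top(HZ-\delta_c)$ satisfies $U\approx s+\eta'+b$ and $\mathrm EU_c^2\lesssim N^{-1}+K^{-\nu_*}$. The error of $\widehat\delta_\psi$ in center $c$ is $(N_1/n_c)U_c$, where $n_c$ is the size of the center in the main sample. Outside a negligible event, $|N_1/n_c-1|\le N^{-1/2}\log n$ for all $c$. Since $\log^2n\,\mathrm EU_c^2\to0$, we obtain $\widehat\delta_\psi-\delta\approx U$. The same argument applies to $\widehat\delta_\phi$. ∎

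This proves part (a) of Theorem 2.

### 2.2 Structure of the bias

Define $\tau_\ell=\min\{K_\ell^{-\alpha/d},\ K^{-\nu_*/2}K_\ell^{\beta/d}\}$. The two expressions agree at $\ell_0$, so $\tau_\ell\le K^{-\alpha/d}$ for all $\ell$.

**Proposition 4.** *There are nonrandom vectors $\theta_\ell$ with $|\theta_\ell|\lesssim\tau_\ell$ such that every entry of $b-\sum_{\ell\ge0}F_\ell\theta_\ell$ is $O(1/n)$.*

*Proof.* Let $\rho(x)=\mathrm E[\{(\mathbf I-H)\lambda\}_1\mid X_1=x]$. By exchangeability, for bounded $u$,
$$\int u\rho=n_1^{-1}\mathrm E[(u/q)^\top(\mathbf I-H)\lambda]. \tag{10}$$
In particular, $b_c=-\int f_c\rho$, with the same function $\rho$ for every center.

*Coarse levels.* Let $\ell\le\ell_0$ and $u\in\mathcal V_\ell$. On a cube $Q$ of level $\ell$, the rescaled function $u/q$ has Hölder norm of order $\beta$ at most a constant times $(K_\ell\int_Qu^2)^{1/2}$. This holds because all norms on polynomials of bounded degree are equivalent. By (8),
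$$\|u/q-\pi_{\ell_0}(u/q)\|_{L_2}\lesssim(K_\ell/K)^{\beta/d}\|u\|_{L_2}.$$
We may subtract $\pi_{\ell_0}(u/q)$ from $u/q$ on the right side of (10). Then (9) and the Cauchy–Schwarz inequality give $|\int u\rho|\lesssim\tau_\ell\|u\|_{L_2}$. Hence $|\int\Phi_\ell\rho|\lesssim\tau_\ell$.

*Fine levels.* On a cube $Q$ of level $\ell_0$, let $\varphi$ be the vector of monomials of degree at most $d$ in rescaled coordinates. Set $\Gamma=\sum_{i\ge2,\,X_i\in Q}\varphi(X_i)\varphi(X_i)^\top$.

Let $\mathcal E$ be the event that every such cube contains $O(n/K)$ of the points $X_2,\ldots,X_{n_1}$, and that the smallest eigenvalue of every $\Gamma$ is at least a constant times $n/K$. Since $n/K\ge\log^2n$, Bernstein's inequality shows that the complement of $\mathcal E$ is negligible for suitable constants.

On $\mathcal E$, the least squares updating formula gives the residual at $X_1=x\in Q$ as
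$$\frac{\lambda(x)-\varphi(x)^\top\Gamma^{-1}\sum_{i\ge2,\,X_i\in Q}\varphi(X_i)\lambda(X_i)}{1+\varphi(x)^\top\Gamma^{-1}\varphi(x)}.$$
This expression is unchanged if we subtract from $\lambda$ its Taylor polynomial on $Q$. After doing so, both terms in the numerator have rescaled Hölder norm $O(K^{-\alpha/d})$ of order $\alpha$. The reciprocal of the denominator has bounded rescaled derivatives. By (8), the residual, as a function of $x$, differs from its projection onto $\mathcal V_\ell$ by $O(K_\ell^{-\alpha/d})$ for every $\ell\ge\ell_0$.

Define $\bar\rho$ as we defined $\rho$, with the indicator of $\mathcal E$ inside the expectation. Since $\mathcal E$ does not involve $X_1$, averaging gives $|\int\Phi_\ell\bar\rho|\lesssim\tau_\ell$ for $\ell>\ell_0$. Also, $\sup|\rho-\bar\rho|$ is smaller than every power of $1/n$, so the bound at coarse levels holds for $\bar\rho$ too. Take $\theta_\ell=-\int\Phi_\ell\bar\rho$ and apply Parseval's identity. ∎

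## Appendix 3: Attaining the pooled bound

### 3.1 Estimating the similarity between centers

For matrices, $\|\cdot\|$ is the operator norm. We use the matrix Bernstein inequality [18, Theorem 1.6]. Let $\Xi_i$ be independent centered $k\times k$ matrices with $\|\Xi_i\|\le h$, and suppose that $\|\sum\mathrm E\,\Xi_i\Xi_i^\top\|$ and $\|\sum\mathrm E\,\Xi_i^\top\Xi_i\|$ are at most $v$. Then
$$\Pr\Big[\Big\|\sum_i\Xi_i\Big\|\ge t\Big]\le2k\exp\Big\{-\frac{t^2}{2v+2ht/3}\Big\}.$$

**Proposition 5.** *Outside a negligible event, at all levels with $K_\ell\le n^2$,*
$$\|\widehat G_\ell-G_\ell\|\le n^{o(1)}\Big(\frac k{\sqrt N}+\frac{\sqrt{kK_\ell}}N+\frac{K_\ell}{N^2}\Big).$$

*Proof.* Put $N_0=n_0/m$ and $\Lambda=k+K_\ell/N$. The vector $\Phi_\ell(x)$ has $O(1)$ nonzero entries, each of size $O(\sqrt{K_\ell})$. Each basis function is supported on a cube of volume $O(1/K_\ell)$.

Outside a negligible event, the second pilot sample has at most $2N_0$ individuals from each center, and $O(kN_0/K_\ell+\log^2n)$ individuals from target centers in each such cube. Then the absolute row sums of $M=\widehat F^{(2)}_\ell$ are $O(\sqrt{K_\ell})$, and its absolute column sums are at most $n^{o(1)}\Lambda/\sqrt{K_\ell}$. The same holds for $M=F_\ell$, whose entries are $O(K_\ell^{-1/2})$. The squared operator norm is at most the product of the largest row sum and the largest column sum. Hence, for both choices of $M$,
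$$\|M\|^2\le n^{o(1)}\Lambda,\qquad \sup_x|M\Phi_\ell(x)|\le n^{o(1)}\Lambda. \tag{11}$$

For a fixed $M$ satisfying (11), the matrix $(\widehat F^{(j)}_\ell-F_\ell)M^\top$ is the centered sum over pilot sample $j$ of
$$\Xi_i=N_0^{-1}I(C_i\in\mathcal S)\,\mathbf e_{C_i}\{M\Phi_\ell(X_i)\}^\top,$$
where $\mathbf e_c$ is a coordinate vector. We have $\|\Xi_i\|\le n^{o(1)}\Lambda/N$. Since $\int f_c\Phi_\ell\Phi_\ell^\top\preceq B\mathbf I$,
$$\sum_i\mathrm E\,\Xi_i\Xi_i^\top\preceq\frac B{N_0}\mathrm{tr}(MM^\top)\,\mathbf I,\qquad \sum_i\mathrm E\,\Xi_i^\top\Xi_i\preceq\frac{Bk}{N_0}MM^\top .$$
Both have norm at most $n^{o(1)}k\Lambda/N$, and centering only decreases them. Bernstein's inequality gives, outside a negligible event,
$$\|(\widehat F^{(j)}_\ell-F_\ell)M^\top\|\le n^{o(1)}\big(\sqrt{k\Lambda/N}+\Lambda/N\big).$$
Apply this to both terms of
$$\widehat G_\ell-G_\ell=(\widehat F^{(1)}_\ell-F_\ell)\widehat F^{(2)\top}_\ell+\{(\widehat F^{(2)}_\ell-F_\ell)F_\ell^\top\}^\top,$$
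conditioning on the second pilot sample for the first term. Substitute for $\Lambda$ and take a union bound over the $O(\log n)$ levels. ∎

### 3.2 Proof of Theorem 2(b)

The projection $\widehat\Pi$ depends only on the pilot samples and has rank $o(k)$. Therefore $\widehat\Pi s\approx0$ and $\widehat\Pi\eta\approx0$. By Proposition 3,
$$\widetilde\delta-\delta\approx(\mathbf I-\widehat\Pi)(s+\eta')+\widetilde b,\qquad \widetilde b=(\mathbf I-\widehat\Pi)b. \tag{12}$$
The first term has expected squared norm at most $V_\psi(P)+o(1)$. It remains to prove that $\widetilde b\approx0$.

If $\nu<\nu_*$, then $\|b\|_*^2\lesssim NK^{-\nu_*}\to0$. Suppose from now on that $\nu\ge\nu_*$ and $\kappa>\kappa_*$. Then $\kappa_*\ge0$, and
$$\nu<4\alpha/d. \tag{13}$$
If $4\alpha\ge d$, (13) follows from $\nu\le1-\kappa<1$. Otherwise it follows from $1-\nu>\kappa_*\ge1-4\alpha/d$.

We use Proposition 4, whose remainder has scaled norm $o(1)$. Each level satisfies $\|F_\ell\theta_\ell\|_*\lesssim\sqrt NK_\ell^{-\nu_*/2}$. By a geometric sum, the levels with $K_\ell>N^{1/\nu_*}\log n$ contribute $o(1)$ in total.

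At every remaining level,
$$K_\ell^{1-4\alpha/d}\le n^{\kappa_*+o(1)},\qquad K_\ell^{2\alpha/d}\le n^{\nu+o(1)}. \tag{14}$$
It follows that $K_\ell\le n^{\kappa_*+2\nu+o(1)}$. Since $\kappa_*+2\nu<1+\nu\le2$, all these levels were used to construct $\widehat\Pi$ when $n$ is large.

At such a level, $\|(\mathbf I-\widehat\Pi)\widehat G_\ell\|$ is at most the $(r+1)$th singular value of $\widehat G_\ell$. By Weyl's inequality,
$$\|(\mathbf I-\widehat\Pi)F_\ell\|^2\le\|(\mathbf I-\widehat\Pi)G_\ell\|\le\frac{\mathrm{tr}\,G_\ell}{r+1}+2\|\widehat G_\ell-G_\ell\| .$$
We have $\mathrm{tr}\,G_\ell\lesssim kK_\ell^{-2\beta/d}$ and $r+1\ge k/\log^2n$. Proposition 5 now gives, outside a negligible event,
$$\|(\mathbf I-\widehat\Pi)F_\ell\theta_\ell\|_*^2\le n^{o(1)}\tau_\ell^2\Big\{\frac{NK_\ell^{-2\beta/d}}k+\sqrt N+\sqrt{\frac{K_\ell}k}+\frac{K_\ell}{kN}\Big\}.$$
Using the bounds on $\tau_\ell$, the right side is at most
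$$n^{o(1)}\Big\{\frac{NK^{-\nu_*}}k+\big(NK^{-4\alpha/d}\big)^{1/2}+\Big(\frac{K_\ell^{1-4\alpha/d}}k\Big)^{1/2}+\frac{K_\ell^{1-4\alpha/d}}k\cdot\frac{K_\ell^{2\alpha/d}}N\Big\}.$$
Each term is bounded by a fixed negative power of $n$. For the first, this follows from $\kappa>\nu-\nu_*$. For the second, it follows from (13). For the last two, it follows from (14) and $\kappa>\kappa_*$. Summing the norms over $O(\log n)$ levels proves $\widetilde b\approx0$. ∎

### 3.3 Proof of Theorem 2(c)

Since $k\to\infty$, we have $m\to\infty$ and $\eta'\approx0$. Write $x=\widehat\delta_\phi-\delta$. Relation (12) holds for all $\nu$ and $\kappa$, so
$$x\approx s+\eta,\qquad \Delta+\widetilde b\approx\eta .$$
The weight $\widehat w$ minimizes $-2w\widehat\sigma^2+w^2\|\Delta\|_*^2$ over $w\in[0,1]$. With $D=\langle x,\Delta\rangle_*-\widehat\sigma^2$, it follows that
$$\|x-\widehat w\Delta\|_*^2\le\|x-w\Delta\|_*^2+2|\widehat w-w|\,|D|\qquad(w=0,1). \tag{15}$$

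Let $\bar\sigma^2=k^{-1}\sum_{c\in\mathcal S}\int\sigma^2f_c$. The statistic $\widehat\sigma^2$ is bounded, and $\mathrm E|\widehat\sigma^2-\bar\sigma^2|\to0$ by consistency of $\widehat g_a$. Also,
$$\langle s+\eta,\eta\rangle_*=\frac N{kN_1^2}\sum_{i,i'}I(C_i=C_{i'}\in\mathcal S)(Z_i-\delta_{C_i})\varepsilon_{i'} .$$
Condition on the pilot samples. The terms with $i=i'$ have total mean $(N/N_1)k^{-1}\sum_{c\in\mathcal S}\int\widetilde\sigma^2f_c$ and variance $O\{1/(kN)\}$. The other terms form a degenerate U-statistic with variance $O\{(kN)^{-2}n^2k/m^2\}=O(1/k)$. Therefore
$$\mathrm E\,\big|D+\langle x,\widetilde b\rangle_*\big|=\mathrm E\,\big|\langle x,\Delta+\widetilde b\rangle_*-\widehat\sigma^2\big|\to0. \tag{16}$$

Under the condition of part (b), $\widetilde b\approx0$, so $\mathrm E|D|\to0$. Taking $w=1$ in (15) gives the pooled bound.

In general, let $u=\widetilde b/\|\widetilde b\|_*$, with $u=0$ if $\widetilde b=0$. It depends only on the pilot samples, so $\mathrm E\langle x,u\rangle_*^2=O(1/k)+o(1)$. Furthermore,
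$$\widehat w\|\widetilde b\|_*\le\widehat w\|\Delta\|_*+\|\Delta+\widetilde b\|_*\le\widehat\sigma+\|\Delta+\widetilde b\|_*,$$
and the right side has bounded second moment. By the Cauchy–Schwarz inequality, $\mathrm E[\widehat w\,|\langle x,\widetilde b\rangle_*|]\to0$. Together with (16), this gives $\mathrm E[\widehat w|D|]\to0$. Taking $w=0$ in (15) gives the within-center bound. ∎
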